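# MNL Bandits with Adversarial Rewards and Changing Preferences: The Minimax Regret for Every Preference Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who offers at most $K$ of $N$ items in each of $T$ rounds to customers who choose by a multinomial logit (MNL) model. Rewards are adversarial, and only the reward of the purchased item is revealed. The attraction of each item is unknown and evolves within a known class, for example by drifting, jumping, or depending on contexts. The seller competes with every fixed assortment and with every vector of sales shares that stays attainable. For attractions bounded away from zero, we determine the minimax regret for every class, up to logarithmic factors. It is $\sqrt{NT}+N\,\mathfrak C(T/N)$, where $\mathfrak C$ is given by the sequential fat-shattering dimension of the class. Not knowing the preferences therefore costs only an additive term, which grows at the rate of squared-loss regression. In particular, the regret is $\tilde\Theta(\sqrt{NT}+NL)$ with $L$ changes per item and $\tilde\Theta(\sqrt{NT}+(NV)^{2/3}T^{1/3})$ with total variation $V$ per item. The upper bound is information-theoretic.

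## 1 Introduction

The MNL bandit models retail and recommendation platforms, where the platform selects a menu and the customer selects an item from it. When the attractions of the items are fixed and their rewards are known, the optimal regret is $\tilde\Theta(\sqrt{NT})$ [3, 10].

In applications both quantities move. Margins and advertiser bids change in ways that are hard to model, and tastes follow seasons, trends and past consumption. If both are fully adversarial, the problem is essentially as hard as a bandit with one arm per menu: for fixed $K$ and large $T$, the regret is of order $\sqrt{N^KT}$ [15].

This leaves open the intermediate case, in which rewards are adversarial and preferences change in a limited way. Results for non-stationary MNL bandits assume known rewards [12]. Agarwal and Brown [1, 2] allow adversarial rewards in a closely related menu model, and their bound grows as $V^{1/4}T^{3/4}$ in the total drift $V$. They ask for optimal rates and for other models of customer behavior [1]. To our knowledge, no minimax rate is known for MNL bandits with adversarial rewards under a variation budget, a switching budget, or a general function class.

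The difficulty is that the learner does not know the probability with which each item is sold. Plugging in estimated attractions biases both the sales and the importance weights, and an adversary can align the rewards with this bias. The usual analysis then pays the sum of the estimation errors. We show that the first-order error can instead be charged to information that the learner gains. For drifting and switching preferences, the remaining cost has the order of the sum of the *squared* errors.

**Summary of Our Contributions.** Throughout, attractions are bounded below by a constant.

- We prove a regret bound of $\tilde O(\sqrt{NT}+N\mathfrak C(T/N))$ for every preference class (Theorem 1). It holds against adaptive adversaries and does not depend on $K$.
- We prove a lower bound that matches it up to logarithmic factors, for every class and every $K\ge2$ (Theorem 2).
- We compute the rate for standard classes (Corollary 1). The stationary rate $\tilde O(\sqrt{NT})$ against the best fixed assortment survives adversarial rewards together with $\sqrt{T/N}$ changes per item, or with total variation $(T/N)^{1/4}$ per item.

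## 2 Related Work

**MNL Bandits.** Foussoul, Goyal and Gupta [12] obtain regret of order $\sqrt{NLT}$ with $L$ changes, and of order $V^{1/3}T^{2/3}$ in a variation measure $V$. Zhang and Luo [23] treat general function classes, with bounds in which the complexity of the class multiplies the horizon. In both works the rewards are known before the menu is chosen, and the benchmark is the best menu of each round. That benchmark is unattainable when rewards are hidden and adversarial. Han, Wang and Chen [15] and Cesa-Bianchi and Papini [9] study fully adversarial choice probabilities.

**Adaptive Preferences.** Agarwal and Brown [1, 2] introduced the benchmark of choice distributions that stay realizable as preferences move, and we adopt it. Their menus have no outside option, and their preferences follow a specific memory rule. Hence neither model contains the other.

**Unknown Nuisance Parameters.** Adversarial MDPs with a fixed unknown transition kernel were recently solved at the optimal rate [18, 22]. In our problem the unknown component changes over time. Its second-order effect is analogous to that in orthogonal statistical learning [11], and the function $\mathfrak C$ reproduces the rates of online nonparametric regression [6, 19].

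**Techniques.** We use the information-theoretic analysis of Russo and Van Roy [21], transferred to adversarial problems by minimax duality as in [8, 17]. We combine it with chaining of mutual information [5] and with online covers built from the standard optimal algorithm [7, 20]. The lower bound uses a Ramsey argument for trees [4] and a form of shattering close to the gapped dimension of [24].

## 3 Problem Statement

Let $2\le K\le N\le T$ and $\lambda\in(0,1/2]$. The items are $1,\dots,N$, and $0$ denotes no purchase. A *menu* is a set $S\subseteq\{0,\dots,N\}$ with $0\in S$ and $|S|\le K+1$. For a vector $v$ and a nonempty set $B$, write $v(B)=\sum_{i\in B}v_i$ and
$$p_i(B,v)=\mathbf 1\{i\in B\}\,v_i/v(B).$$

In round $t$, the environment selects for each item $i\ge1$ a context $z_{t,i}\in\mathcal Z$, an attraction $v_{t,i}\in[\lambda,1]$ and a reward $r_{t,i}\in[0,1]$. These may depend on all earlier menus and purchases, and on private randomness. We set $v_{t,0}=1$ and $r_{t,0}=0$. The set $\mathcal Z$ is finite, and none of our bounds depends on its size.

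The learner sees only the contexts and offers a menu $S_t$. The customer chooses $i_t\sim p(S_t,v_t)$, and the learner observes $i_t$ and $r_{t,i_t}$.

**Definition 1.** A *preference class* $\mathcal V$ is a set of finite sequences of pairs $(z,v)\in\mathcal Z\times[\lambda,1]$. It contains a nonempty sequence and is closed under deleting an entry and under repeating an entry in place.

Examples are the sequences with at most $L$ changes of $v$, those with total variation at most $V$, and those with $v=f(z)$ throughout for some $f$ in a function class.

**Assumption 1.** The learner knows $\mathcal V$. For every item $i\ge1$ and every play, $((z_{t,i},v_{t,i}))_{t\le T}\in\mathcal V$.

**Objective Function.** A probability vector $x$ on $\{0,\dots,N\}$ is *realizable* under $v$ if it is a convex combination of the vectors $p(S,v)$ over menus $S$. A *benchmark* is one of the following:

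- a fixed menu $S^*$, with $x_t=p(S^*,v_t)$;
- a fixed share vector $x$ that is realizable in every round of every play, with $x_t=x$.

The minimax regret is
$$\mathcal R^*(T)=\inf_{\text{policy}}\ \sup_{\text{environment, benchmark}}\ \mathbb E\sum_{t=1}^T\big(r_t\cdot x_t-r_{t,i_t}\big).$$

**Definition 2.** Take a complete binary tree of depth $d$ whose internal nodes are labeled by a context and a threshold. It is *$\beta$-shattered* if the following holds for every path $\xi\in\{\pm1\}^d$. With $(z_k,\theta_k)_{k\le d}$ the labels along the path, there is a sequence $((z_k,v_k))_{k\le d}\in\mathcal V$ with $\xi_k(v_k-\theta_k)\ge\beta$ for all $k$. Let $D_\beta=D_\beta(\mathcal V)$ be the supremum of such depths, and define
$$\mathfrak C(n)=\sup_{0<\beta\le1}\min\big\{D_\beta,\ \beta\sqrt{nD_\beta},\ \beta n\big\}.$$

For a function class, $D_\beta$ is the sequential fat-shattering dimension [20], up to a factor of two in the scale.

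We write $a\lesssim b$ if $a\le C\lambda^{-C}b$ for an absolute constant $C$, and $a\asymp b$ if this holds in both directions. Division of vectors is coordinatewise, and $e_i$ is the $i$th unit vector.

## 4 Preliminary Study: Reduction to a Known Prior

We collect three tools, all proved in Appendix A.2. The first is the sales-based description of the MNL model; compare [2, 13].

**Proposition 1.** A probability vector $x$ is realizable under $v$ if and only if $x_i/v_i\le x_0$ for all $i$ and $\sum_{i\ge1}x_i/v_i\le Kx_0$.

An *instance* $\omega$ is a deterministic environment satisfying Assumption 1, together with a benchmark. Our learner replaces the observed reward by a bit $Y_t\sim\mathrm{Bernoulli}(r_{t,i_t})$ and records $O_t=(S_t,i_t,Y_t)$.

**Proposition 2.** Suppose that for every finitely supported prior on instances, some learner of this form has Bayesian regret at most $R$. Then $\mathcal R^*(T)\le R$.

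The third tool compresses the attractions of one item without looking ahead.

**Proposition 3.** Let $\beta=2^{-j}$ for an integer $j\ge0$. There is a deterministic rule that reads a sequence of $\mathcal V$ in order and holds a list $\Theta_t$ after reading entry $t$, with these properties.

1. $\Theta_t$ is a function of $\Theta_T$.
2. $\Theta_T$ takes at most $(1+T/\beta)^{D_\beta}$ values.
3. $\Theta_t$ and $z_1,\dots,z_t$ determine a number $\hat v_t$ with $|\hat v_t-v_t|\le4\beta$.

## 5 Algorithm and Analyses

### 5.1 Posterior-based Algorithm

Fix a prior. Let $\mathcal H_t$ consist of $O_1,\dots,O_{t-1}$ and the contexts up to round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

We use dependent rounding [14]. For every $u\in[0,1]^N$, it gives a random set that contains each $i$ with probability $u_i$, contains each pair $i\ne l$ with probability at most $u_iu_l$, and has size $\lfloor\sum_iu_i\rfloor$ or $\lceil\sum_iu_i\rceil$.

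> **Algorithm 1: Posterior Share Matching (PSM).** In each round $t$:
>
> 1. Compute $\bar v=\mathbb E_t[v_t]$ and the matrix $M=\mathbb E_t[(x_t/v_t)\,v_t^\top]$.
> 2. Find a probability vector $y$ such that $My$ is a positive multiple of $y$.
> 3. Let $\nu$ be the law of the set obtained by dependent rounding of $(y_i/y_0)_{i\ge1}$, with $0$ added.
> 4. Offer menu $S$ with probability proportional to $\nu(S)\,\bar v(S)$.

The vector $y$ exists by Brouwer's theorem applied to $y\mapsto My/\|My\|_1$. It is a nonnegative combination of possible values of $x_t/v_t$. Proposition 1 therefore gives $y_i\le y_0$ and $\sum_{i\ge1}y_i\le Ky_0$, so $\nu$ is supported on menus.

The choice of $y$ has a simple reason. Item $i$ is sold with probability approximately $y_iv_i/(y\cdot v)$. Step 2 makes the posterior mean of the importance weight $x_i(y\cdot v)/(y_iv_i)$ the same for all items. The regret then comes only from posterior correlations and from the error of this approximation.

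### 5.2 Regret Analysis of PSM

**Theorem 1.** For every preference class and every finitely supported prior, the Bayesian regret of Algorithm 1 is
$$\lesssim\ \sqrt{NT\log N}+N\big(1+\mathfrak C(T/N)\big)\log^4T.$$
Consequently, $\mathcal R^*(T)$ satisfies the same bound.

*Proof sketch.* We represent the benchmark by a random set $B$ and split the regret of a round into two parts. The first is controlled by the information gained about $B$ and sums to $\sqrt{NT\log N}$.

The second consists of posterior variances of the attractions and of their covariances with the observed reward. Each is charged to information gained about the lists of Proposition 3. A covariance is at most a posterior standard deviation times the square root of an information gain, and the standard deviation is itself controlled by information. This yields the fast rate. Items that are rarely offered are handled by martingale maximal inequalities. The full proof is in Appendix A.3. ∎

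### 5.3 Lower Bound

**Theorem 2.** For every preference class,
$$\mathcal R^*(T)\ \gtrsim\ \sqrt{NT}+\frac{N\,\mathfrak C(T/N)}{\log^2T}.$$
The term $\sqrt{NT}$ is necessary even if only fixed menus are allowed as benchmarks.

*Proof sketch.* The adversary lowers the reward of an item exactly when its hidden attraction is high. A learner who does not know the attraction sells the item most when it pays least, whereas a fixed share is unaffected. Whenever the learner resolves an item, that item moves one level down a shattered tree. The full proof is in Appendix A.4. ∎

### 5.4 Rates for Specific Classes

**Corollary 1.** Up to factors polynomial in $\log T$ and $1/\lambda$, the minimax regret is as follows.

| Attraction of each item | $\mathcal R^*(T)$ |
|---|---|
| At most $L\le T/N$ changes | $\sqrt{NT}+NL$ |
| Total variation at most $V\le T/N$ | $\sqrt{NT}+(NV)^{2/3}T^{1/3}$ |
| $D_\beta$ of order $\beta^{-\gamma}$ on $[1/T,1/4]$, fixed $0<\gamma\le2$ | $\sqrt{NT}$ |
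| The same with fixed $\gamma>2$ | $N^{1/\gamma}T^{1-1/\gamma}$ |

The share benchmark is the relevant one for delivery contracts and exposure guarantees.

**Corollary 2.** Let $x$ be a known target that is realizable in every round, and let $T_i$ be the number of sales of item $i$. Some policy achieves
$$\mathbb E\sum_{i\ge1}(Tx_i-T_i)^+\le\mathcal R^*(T)+2\sqrt{NT}.$$

Both corollaries are proved in Appendix A.5.

## 6 Conclusion

We characterized the minimax regret of MNL bandits with adversarial rewards for every preference class. It is the sum of the usual bandit rate and the cost of $N$ online regression problems with $T/N$ samples each. Attaining this rate in polynomial time for specific classes remains open.

## A Appendix

### A.1 Limitations & Discussion

The prior-free policy comes from the minimax theorem, and we do not claim that it can be computed efficiently. We have not optimized the dependence on $\lambda$ or the logarithms. The benchmark is fixed outside the expectation, so against adaptive environments our bounds concern pseudo-regret.

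The second term of Theorem 2 uses the share benchmark and an adaptive environment. For fixed menus alone, our bound is optimal up to logarithms when $N\mathfrak C(T/N)=\tilde O(\sqrt{NT})$. Beyond that range we do not determine the rate for fixed menus alone, and treating each menu as an arm can be better when $K$ is small.

### A.2 Proofs of Propositions 1–3

*Proof of Proposition 1.* We have $x=\sum_S\pi(S)p(S,v)$ exactly when $x/v=\sum_S\frac{\pi(S)}{v(S)}\mathbf 1_S$. So a probability vector $x$ is realizable exactly when $x/v$ lies in the cone generated by the indicators of menus. These indicators are the vertices of $\{u:u_0=1,\ 0\le u_i\le1,\ \sum_{i\ge1}u_i\le K\}$. ∎

*Proof of Proposition 2.* There are finitely many deterministic policies based on the contexts and the records $O_t$. By von Neumann's theorem, for each finite set of instances some mixture of these policies has regret at most $R$ on all of them. By compactness of the simplex, one mixture works for all instances. Randomized environments are mixtures of deterministic ones. ∎

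*Proof of Proposition 3.* Partition $[0,1]$ into bins of length $\beta$. If $D_\beta=\infty$, record the bin of every entry.

Otherwise, for a deletion-closed set of sequences $\mathcal W$ and a bin $A$, define
$$\mathcal W|_{z,A}=\{\sigma:\ (z,v)\text{ followed by }\sigma\text{ lies in }\mathcal W\text{ for some }v\in A\}.$$
This is a deletion-closed subset of $\mathcal W$. The empty set has dimension $-1$ by convention.

Start with $\mathcal W=\mathcal V$. At entry $t$, let $A$ be the first bin maximizing $D_\beta(\mathcal W|_{z_t,A})$, and let $A'$ be the bin of $v_t$.

- If $\mathrm{dist}(A,A')<2\beta$, output the midpoint of $A$ and change nothing.
- Otherwise append $(t,A')$ to the list, output the midpoint of $A'$, and replace $\mathcal W$ by $\mathcal W|_{z_t,A'}$.

The unread part of the sequence always belongs to $\mathcal W$, so $D_\beta(\mathcal W)\ge0$ throughout. Each append lowers this dimension. If it did not, both restrictions would shatter trees of depth $D_\beta(\mathcal W)$. Joining them under a root with context $z_t$ and a threshold midway between the two bins would give a deeper tree shattered by $\mathcal W$. Hence the list has at most $D_\beta$ entries, and the three properties follow. ∎

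### A.3 Proof of Theorem 1

Given the instance $\omega$, draw a set $B$ independently of the play. For a menu benchmark, let $B=S^*$. For a share benchmark, let $B=\{i\}$ with probability $x_i$. In both cases $x_t=\mathbb E_t[p(B,v_t)\mid\omega]$. Define
$$q=\mathbf 1_B/|B|,\qquad \alpha_t=\mathbb E_t[q].$$
The process $\alpha_t$ is a martingale of probability vectors.

**Notation for one round.** Fix $t$ and $\mathcal H_t$, and drop the index $t$ where possible. Let $g(u)=(y\cdot u)/(q\cdot u)$. Then
$$(My)_i=\mathbb E_t[q_i\,g(v)],\tag{1}$$
so $y_i\asymp\alpha_i$. An item with $\alpha_i=0$ is never offered and is almost surely outside $B$, so we ignore it. Every $S$ in the support of $\nu$ has $1/(2y_0)\le|S|\le2/y_0$.

For $u\in[\lambda,1]^{N+1}$, define
$$\psi_i(u)=\mathbb E_{S\sim\nu}\Big[\frac{\bar v(S)}{u(S)}\cdot\frac{y\cdot u}{y\cdot\bar v}\ \Big|\ i\in S\Big].$$
Then $\psi_i\asymp1$ and $\psi_i(\bar v)=1$. Menu $S$ is offered with probability $y_0\nu(S)\bar v(S)/(y\cdot\bar v)$. Hence, given $\omega$,
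$$\mathbb P(i_t=0,\ i\in S_t)=\frac{y_i\psi_i(v)}{y\cdot v},\qquad \mathbb P(i_t=i)=v_i\,\frac{y_i\psi_i(v)}{y\cdot v}.\tag{2}$$

Call a law $P$ of $O_t$ a *mixture* if it is a convex combination of the laws given $\omega$. Under any mixture, both events in (2) have probability $\asymp\alpha_i$. The ratio
$$\rho_l(P)=\frac{P(i_t=l)}{P(i_t=0,\ l\in S_t)}$$
is a weighted average of the values of $v_l$ in the mixture.

**Lemma 1.** Let $P,P'$ be mixtures and $\kappa=\mathrm{KL}(P\|P')$.

(a) For every function $\phi$, $(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le2\kappa\,(\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2)$.

(b) For every $l$, $\alpha_l(\rho_l(P)-\rho_l(P'))^2\lesssim\kappa$.

(c) $\sum_l\alpha_l(\rho_l(P)-\rho_l(P'))^2\lesssim\kappa/y_0$.

*Proof.* For an event $A$, let $h(A)=\sum_{o\in A}(\sqrt{P(o)}-\sqrt{P'(o)})^2$. The total mass of $h$ is at most $\kappa$. Writing $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and applying Cauchy–Schwarz gives (a).

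The same argument gives $(P(A)-P'(A))^2\lesssim\alpha_l\,h(A)$ for each of the two events defining $\rho_l$. Therefore
$$\alpha_l(\rho_l(P)-\rho_l(P'))^2\lesssim h(i_t=l)+h(i_t=0,\ l\in S_t).$$
This proves (b). Each outcome lies in at most $1+2/y_0$ of these events, which proves (c). ∎

Let $w\ge0$ be a vector whose entries sum to at most an absolute constant. Call a function $F$ on $[\lambda,1]^{N+1}$ *$w$-smooth* if everywhere
$$|F|\lesssim1,\qquad|\partial_lF|\lesssim w_l,\qquad|\delta^\top\nabla^2F\,\delta|\lesssim\sum_lw_l\delta_l^2\quad\text{for all }\delta.$$

**Lemma 2.** The function $g$ is $(q+\alpha)$-smooth, and $\psi_i$ and $1/\psi_i$ are $(e_i+\alpha)$-smooth. Moreover, for all $u,u'\in[\lambda,1]^{N+1}$,
$$\sum_i\alpha_i\big(\psi_i(u)-\psi_i(u')\big)^2\lesssim y_0\sum_l\alpha_l(u_l-u'_l)^2.\tag{3}$$

*Proof.* A $w$-smooth function satisfies $(\nabla F\cdot\delta)^2\lesssim\sum_lw_l\delta_l^2$ by Cauchy–Schwarz. So multiplying smooth functions adds their weight vectors, and taking the reciprocal of a function $F\gtrsim1$ keeps its weight vector. Averaging functions averages their weight vectors.

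For a probability vector $w$, the function $u\mapsto w\cdot u$ is $w$-smooth and at least $\lambda$. This handles $g$, and shows that $\bar v(S)/u(S)$ is $(\mathbf 1_S/|S|)$-smooth. For $l\ne i$, negative correlation gives
$$\mathbb E_\nu\big[\mathbf 1\{l\in S\}/|S|\ \big|\ i\in S\big]\le2y_l.$$
The claims about $\psi_i$ follow.

For (3), let $\delta=(y\cdot u)u'-(y\cdot u')u$. Then $y\cdot\delta=0$ and $\sum_ly_l\delta_l^2\le4\sum_ly_l(u_l-u_l')^2$. Also,
$$\frac{y\cdot u}{u(S)}-\frac{y\cdot u'}{u'(S)}=\frac{\delta(S)}{u(S)u'(S)},$$
so $|\psi_i(u)-\psi_i(u')|\lesssim y_0\,\mathbb E_\nu[|\delta(S)|\mid i\in S]$. By Jensen's inequality, the left side of (3) is
$$\lesssim y_0^3\,\mathbb E_\nu\big[|S|\,\delta(S)^2\big]\lesssim y_0^2\,\mathbb E_\nu\big[\delta(S)^2\big].$$
The variable $\delta(S)$ has mean zero. Splitting $\delta$ into its positive and negative parts and using negative correlation gives $\mathbb E_\nu[\delta(S)^2]\le2\sum_l\delta_l^2y_l/y_0$. ∎

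A superscript $B$ denotes conditioning on $B$ as well as $\mathcal H_t$. Let $P$ and $P^B$ be the laws of $O_t$ without and with this extra conditioning. Define
$$\kappa_B=\mathrm{KL}(P^B\|P),\qquad\chi_B=\sum_i\frac{q_i^2}{\alpha_i},\qquad X_i=\frac{(Y_t-\mathbb E_tY_t)\,\mathbf 1\{i_t=i\}}{y_i}.$$
Let $\sigma_l^2=\mathrm{Var}_t(v_l)$ and $\sigma_{B,l}^2=\mathrm{Var}^B(v_l)$. Finally, put
$$w_{il}=q_i\big(\mathbf 1\{l=i\}+q_l+\alpha_l\big),$$
so that $\sum_lw_{il}=3q_i$ and $\sum_iw_{il}=2q_l+\alpha_l$.

**Lemma 3.** The one-round regret $\Delta_t=\mathbb E_t[r_t\cdot x_t-r_{t,i_t}]$ satisfies
$$\Delta_t\lesssim\mathbb E_t\sqrt{\chi_B\kappa_B}+\sum_l\alpha_l\sigma_l^2+\mathbb E_t\sum_{i,l}w_{il}\Big(\sigma_{B,l}^2+\big|\mathrm{Cov}^B(v_l,X_i)\big|\Big).$$

*Proof.* By (2),
$$\mathbb E_t[X_i\mid\omega,B]=(r_i-\mathbb E_tY_t)\,\frac{v_i\psi_i(v)}{y\cdot v},$$
which is $\lesssim1$ in absolute value. With $F_i=g/\psi_i$, it follows that $\Delta_t=\mathbb E_t\sum_iq_iF_i(v)X_i$.

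Let $c_i=\mathbb E_tX_i$. Then $\sum_iy_ic_i=0$, so (1) and the choice of $y$ give $\mathbb E_t\sum_iq_ic_i\,g(v)=0$. Thus $\Delta_t=\mathbb E_t[\mathrm I+\mathrm{II}+\mathrm{III}]$, where
$$\mathrm I=\sum_iq_i\,\mathrm{Cov}^B(F_i(v),X_i),\qquad \mathrm{II}=\sum_iq_i\,\mathbb E^B[F_i(v)]\,(\mathbb E^BX_i-c_i),$$
$$\mathrm{III}=\sum_iq_ic_i\,\mathbb E^B[F_i(v)-g(v)].$$

*Term I.* The function $F_i$ is $(e_i+q+\alpha)$-smooth. Expand it to first order at $\mathbb E^Bv$. In the covariance with the remainder, replace $X_i$ by its bounded conditional mean given $(\omega,B)$. This gives
$$|\mathrm I|\lesssim\sum_{i,l}w_{il}\big(|\mathrm{Cov}^B(v_l,X_i)|+\sigma_{B,l}^2\big).$$

*Term II.* For fixed $B$, the function $\phi=\sum_iq_i\mathbb E^B[F_i(v)]X_i$ of $O_t$ has second moment $\lesssim\chi_B$ under every mixture. Lemma 1(a) gives $|\mathrm{II}|\lesssim\sqrt{\chi_B\kappa_B}$.

*Term III.* Write $\rho^B=\rho(P^B)$ and $\rho=\rho(P)$. The function $G_l(u)=\psi_l(u)/(y\cdot u)$ is $(e_l+\alpha)$-smooth and $\asymp1$. By (2) and Cauchy–Schwarz,
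$$|\rho^B_l-\mathbb E^Bv_l|=\frac{|\mathrm{Cov}^B(v_l,G_l(v))|}{\mathbb E^BG_l(v)}\lesssim\sigma_{B,l}^2+\sum_k\alpha_k\sigma_{B,k}^2.\tag{4}$$
The same bound holds without conditioning on $B$.

Expand $F_i-g$ at $\mathbb E^Bv$, and then move the argument to $\rho^B$ using (4). Since $|F_i-g|\lesssim|\psi_i-1|$,
$$|\mathrm{III}|\lesssim\sum_iq_i\,|\psi_i(\rho^B)-1|+\sum_{i,l}w_{il}\sigma_{B,l}^2.$$
By Cauchy–Schwarz, (3) and Lemma 1(c), in which the factors $y_0$ cancel,
$$\sum_iq_i\,|\psi_i(\rho^B)-\psi_i(\rho)|\lesssim\sqrt{\chi_B\kappa_B}.$$
Finally, $\psi_i(\bar v)=1$, so smoothness and the unconditional form of (4) give
$$\mathbb E_t\sum_iq_i|\psi_i(\rho)-1|\lesssim\sum_l\alpha_l|\rho_l-\bar v_l|\lesssim\sum_l\alpha_l\sigma_l^2.\qquad∎$$

**Information about the benchmark.** By the chain rule, $\mathbb E[\sum_t\kappa_{t,B}\mid B]$ is at most the divergence between the law of the whole transcript given $B$ and its marginal law. That divergence is at most $\log(1/\mathbb P(B))$.

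The numbers $\mu(B)=(2N+2)^{-|B|}$ sum to less than one over nonempty sets, and
$$\log\frac1{\mathbb P(B)}\le|B|\log(2N+2)+\frac{\mu(B)}{\mathbb P(B)}.$$
Hence $\mathbb E\sum_t\kappa_{t,B}/|B|\le1+\log(2N+2)$. Also $\mathbb E_t[|B|\chi_B]=\mathbb E_t\sum_iq_i/\alpha_i\le N+1$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\sqrt{\chi_{t,B}\,\kappa_{t,B}}\lesssim\sqrt{NT\log N}.\tag{5}$$

**Information about the attractions.** Let $\beta_j=2^{-j}$ for $0\le j\le j_1=\lceil\log_2T\rceil$. Apply Proposition 3 to item $l$ at each scale, and call the resulting approximations $\hat v^j_{t,l}$. Let $\Theta^j_{t,l}$ be the pair of lists at scales $\beta_j$ and $\beta_{j-1}$, or the single list if $j=0$. The logarithm of the number of values of $\Theta^j_{T,l}$ is at most
$$\Gamma_j=2D_{\beta_j}\log(1+T/\beta_j).$$
For $l=0$, the lists are empty and $\hat v=1$.

Given $\mathcal H_t$, these lists are functions of $\omega$. Conditioning on them therefore produces mixtures. Let $\iota^j_{t,l}$ be the mutual information between $\Theta^j_{t,l}$ and $O_t$ under the law given the realized $(B,\mathcal H_t)$. Since $\Theta^j_{s,l}$ is a function of $\Theta^j_{T,l}$, data processing and the chain rule give
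$$\mathbb E\Big[\sum_{s\ge t}\iota^j_{s,l}\ \Big|\ B,\mathcal H_t\Big]\le\Gamma_j.\tag{6}$$
Define $\eta^j_{il}=\min\{1,\ \iota^j_l\,(1/\alpha_i+1/\alpha_l)\}$.

**Lemma 4.** For every $j_0\le j_1$,
$$\sigma_{B,l}^2+\big|\mathrm{Cov}^B(v_l,X_i)\big|\lesssim\beta_{j_0}^2+\eta^{j_0}_{il}+\sum_{j_0<j\le j_1}\beta_j\sqrt{\eta^j_{il}}+\frac1T.$$
Moreover, $\mathbb E\sum_t\sum_l\alpha_{t,l}\sigma_{t,l}^2\lesssim T\beta_{j_0}^2+N\Gamma_{j_0}$.

*Proof.* Given $\Theta=\Theta^{j_0}_l$, all possible values of $v_l$ lie in an interval of length $8\beta_{j_0}$. That interval also contains their weighted average $\rho_l(P^{B,\Theta})$. By Lemma 1(b),
$$\sigma_{B,l}^2\le\mathbb E^B\big(v_l-\rho_l(P^B)\big)^2\lesssim\beta_{j_0}^2+\min\{1,\iota^{j_0}_l/\alpha_l\}.$$
The same argument without conditioning on $B$, together with the unconditional form of (6), proves the last claim.

By Lemma 1(a) and boundedness of conditional means, $\mathrm{Var}^B(\mathbb E^B[X_i\mid\Theta^j_l])\lesssim\eta^j_{il}$. So every function $\varphi$ of $\Theta^j_l$ satisfies
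$$|\mathrm{Cov}^B(\varphi,X_i)|\lesssim\sqrt{\mathrm{Var}^B(\varphi)\,\eta^j_{il}}.$$
Now decompose
$$v_l=\hat v_l^{j_0}+\sum_{j_0<j\le j_1}(\hat v_l^j-\hat v_l^{j-1})+(v_l-\hat v_l^{j_1}).$$
The first term has variance $\lesssim\sigma_{B,l}^2+\beta_{j_0}^2$, so its covariance with $X_i$ is $\lesssim\beta_{j_0}^2+\eta^{j_0}_{il}$. The $j$th increment is a function of $\Theta^j_l$ and is at most $12\beta_j$ in absolute value. The last term is at most $4/T$ in absolute value, and $\mathbb E^B|X_i|\lesssim1$. ∎

The factors $1/\alpha$ in $\eta$ can be large. The next lemma shows that they cost only a factor $\tilde O(N)$ in total.

**Lemma 5.** The quantity $U_j=\mathbb E\sum_t\sum_{i,l}w_{t,il}\,\eta^j_{t,il}$ satisfies
$$U_j\lesssim\min\big\{T,\ N(1+D_{\beta_j})\log^4T\big\}.$$

*Proof.* Clearly $U_j\le3T$. Both marginals of $\mathbb E_t[w]$ equal $3\alpha$. So pairs with $\min\{\alpha_i,\alpha_l\}<1/T$ contribute at most $6(N+1)$ over all rounds.

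For the other pairs, define
$$m_{t,i}=\max_{s\le t}\min\{T,1/\alpha_{s,i}\},\qquad a_{t,l}=\max_{s\le t}\alpha_{s,l}.$$
Their contribution in round $t$ is at most $\sum_lA_{t,l}\,\iota^j_{t,l}$, where
$$A_{t,l}=1+3q_lm_{t,l}+(q_l+a_{t,l})\,(q\cdot m_t).$$
The coefficient $A_{t,l}$ is nondecreasing in $t$ and is determined by $(B,\mathcal H_t)$. Let $Z_t=\sum_la_{t,l}$, with $Z_0=0$. Summation by parts and (6) give
$$\mathbb E\sum_{t,l}A_{t,l}\,\iota^j_{t,l}\le\Gamma_j\,\mathbb E\sum_lA_{T,l}\le\Gamma_j\,\mathbb E\big[N+1+(4+Z_T)(q\cdot m_T)\big].\tag{7}$$

For $u\ge1$, stop at the first round with $\alpha_{t,i}\le1/u$. This shows $\mathbb E[q_i\mathbf 1\{m_{T,i}\ge u\}]\le1/u$. Integrating over $u$ gives
$$\mathbb E[q\cdot m_T]\le(N+1)(1+\log T).$$

Next, the maximal inequality for nonnegative martingales gives
$$\mathbb E_t[Z_T-Z_{t-1}]\le\sum_l\mathbb E_t\max_{s\ge t}\alpha_{s,l}\le\sum_l\alpha_{t,l}\Big(1+\log\frac1{\alpha_{t,l}}\Big)\le c_0,$$
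where $c_0=1+\log(N+1)$. Apply Markov's inequality at the first round with $Z_t>2c_0k$. By induction on $k$, we get $\mathbb P(Z_T>2c_0k)\le2^{-k}$.

Take $k=\lceil\log_2T\rceil$, and use $Z_T\le N+1$ and $q\cdot m_T\le T$ on the exceptional event. Then $\mathbb E[Z_T\,(q\cdot m_T)]\lesssim N\log^3T$. Substituting into (7) and using $\Gamma_j\lesssim D_{\beta_j}\log T$ proves the lemma. ∎

**Completing the proof.** Lemmas 3 and 4, inequality (5) and Cauchy–Schwarz bound the Bayesian regret by
$$\lesssim\sqrt{NT\log N}+T\beta_{j_0}^2+N\Gamma_{j_0}+U_{j_0}+\sum_{j_0<j\le j_1}\beta_j\sqrt{TU_j}.$$

Let $n=T/N$, and let $j_0$ be the largest $j\le j_1$ with $D_{\beta_j}\le n\beta_j^2$. It exists because $D_1=0$. Definition 2 gives three facts.

- We have $D_{\beta_{j_0}}\le\mathfrak C(n)$.
- If $j_0<j_1$, then $n\beta_{j_0+1}^2\le\mathfrak C(n)$. Otherwise $T\beta_{j_0}^2\le1$.
- For $j>j_0$, we have $D_{\beta_j}\ge1$ and $\min\{\beta_j\sqrt{nD_{\beta_j}},\ \beta_jn\}\le\mathfrak C(n)$.

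By Lemma 5, the three middle terms are $\lesssim N(1+\mathfrak C(n))\log^4T$. Each of the $O(\log T)$ terms in the last sum is $\lesssim N\mathfrak C(n)\log^2T$. This proves the Bayesian bound, and Proposition 2 gives the minimax bound. ∎

### A.4 Proof of Theorem 2

Fix a pair $(z^\circ,v^\circ)$ that occurs in a sequence of $\mathcal V$. In both constructions below, item $N$ always has this pair and reward $1$. Put $R_0=v^\circ/(1+v^\circ)\in[\lambda/2,1/2]$. Each item $1\le i<N$ has a Bernoulli reward with mean $R_0+a_{t,i}$, where $|a_{t,i}|\le\lambda/4$.

Since $v^\circ(1-R_0)=R_0$, the mean reward of a menu $S$ is at most
$$R_0+\sum_{i\in S,\ 1\le i<N}\frac{a_{t,i}\,v_{t,i}}{v_t(S)},\tag{8}$$
with equality if $N\in S$.

**The term $\sqrt{NT}$.** Give every item the pair $(z^\circ,v^\circ)$. Let $\Delta=c\sqrt{N/T}$ for a small $c\gtrsim1$, and let $p^\circ=v^\circ/(1+2v^\circ)$. In environment $0$, every $a_{t,i}$ equals $-\Delta$. Environment $j$ differs only in that $a_{t,j}=\Delta$. Let $T_j$ count the sales of item $j$.

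If $\sum_{1\le j<N}\mathbb E_0T_j\ge p^\circ T/4$, the regret against $\{0,N\}$ in environment $0$ is at least $\Delta p^\circ T/4$.

Otherwise some $j$ has $\mathbb E_0T_j\le p^\circ T/(4(N-1))$. The divergence between the transcripts in environments $0$ and $j$ is then $\lesssim\Delta^2T/N=c^2$. For small $c$, Pinsker's inequality gives $\mathbb E_jT_j\le p^\circ T/2$. The regret against $\{0,j,N\}$ in environment $j$ is therefore at least $\Delta p^\circ T/2$.

In both cases the regret is $\gtrsim\sqrt{NT}$.

**A tree with nearly exact values.** In a shattered tree, the attraction at a node may reveal later branches. We first remove this leak.

**Lemma 6.** Suppose $\beta\ge1/T$ and a tree of depth $D\in[1,T]$ is $\beta$-shattered. Then there are $s\in[\beta,1]$ and a complete binary tree of depth $d$, with $1\le d\le D$ and $d\gtrsim D/\log^2T$, that has these properties.

1. Each internal node carries a context and two values $u^-,u^+\in[\lambda,1]$ with $s\le u^+-u^-\le2s$.
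2. Each path has a sequence in $\mathcal V$ with the contexts of that path and with values within $T^{-3}$ of those that the path selects.

*Proof.* Fix a witnessing sequence for each path of the shattered tree. Round its values down to the grid $\lambda+T^{-3}\mathbb Z$, which has $k\le T^3+1$ points in $[\lambda,1]$.

Define the rank of a set of paths through a node as follows. The empty set has rank $-1$, and a nonempty set has rank at least $0$. The rank is at least $r+1$ if, at this node or a later one, there are grid values $u^-,u^+$ such that both of these subsets have rank at least $r$ at the respective child:

- the paths that go left with rounded value $u^-$;
- the paths that go right with rounded value $u^+$.

Shattering forces $u^+-u^-\ge2\beta-T^{-3}\ge\beta$.

Let $F(h,r)$ be the largest size of a set of rank at most $r$ with $h$ levels remaining. At its top node, one of the two sides has rank at most $r-1$ for all $k$ rounded values. Hence
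$$F(h,r)\le F(h-1,r)+kF(h-1,r-1),$$
and induction gives $F(h,r)\le(1+kh)^r$ for $r\ge0$. The set of all $2^D$ paths therefore has rank $r\gtrsim D/\log T$. Unfolding the definition gives a tree of depth $r$ with gaps in $[\beta,1]$. It has property 2 because $\mathcal V$ is closed under deletion.

Color each node by the dyadic range $[2^j\beta,2^{j+1}\beta)$ containing its gap. For each color, consider the largest depth of a complete binary tree of that color embedded so as to preserve left and right descendants. These depths sum to at least $r$, by induction. Indeed, compare the whole tree with the child subtree in which the root's color has the smaller depth: that color gains at least one, and no color loses. There are $O(\log T)$ colors, so one of them gives the required tree. ∎

Let $n=T/N$. Scales $\beta<1/T$ contribute at most $1$ to $\mathfrak C(n)$, and $N\le\sqrt{NT}$. So fix $\beta\ge1/T$ with $D_\beta\ge1$, and apply Lemma 6 with $D=\min\{D_\beta,\lfloor n\rfloor\}$. Set
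$$b_0=\max\{s,\sqrt{d/n}\}\le1,\qquad b=\lambda b_0/4.$$

**The environment.** Each item $1\le i<N$ draws an independent uniform path and starts at the root. It shows the context of its current node. Let $\zeta_i=1$ if its path goes right at that node, and $\zeta_i=0$ otherwise. We first analyze an idealized game in which its attraction is exactly $u^+$ if $\zeta_i=1$ and $u^-$ otherwise.

After each round, the environment draws an exponential variable $\tau$ with rate $v_t(S_t)$ and reveals it. Revealing more can only help the learner. The joint density of $(i_t,\tau)$ is
$$v_{t,i_t}\prod_{l\in S_t}e^{-v_{t,l}\tau},$$
which factorizes over items. The reward law below depends only on the purchased item's own $\zeta_i$ and on the past. Hence the posterior remains a product over items, and later branches remain uniform.

Let $m_i$ be the posterior probability that $\zeta_i=1$. With $\phi(u)=u/(1+u)$, set
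$$a_{t,i}=b\,(\tilde m_i-\zeta_i),\qquad\tilde m_i=\frac{m_i\phi(u^+)}{m_i\phi(u^+)+(1-m_i)\phi(u^-)}.$$

When $m_i$ leaves $[1/4,3/4]$, the environment reveals $\zeta_i$, moves the item to its next node, and resets $m_i=1/2$. After $d$ moves the item is *exhausted*. It then keeps its last context and attraction, and has $a_{t,i}=0$.

The benchmark is
$$x_0=\frac1{1+v^\circ+\lambda},\qquad x_N=v^\circ x_0,\qquad x_i=\frac{\lambda x_0}{N-1}\quad(1\le i<N).$$
Since $K\ge2$, it is always realizable by Proposition 1. Its mean reward is $R_0+\sum_{1\le i<N}x_ia_{t,i}$.

**The learner earns at most $R_0$ per round.** Condition on the past, on $S_t\ni i$, and on the attractions of the other items. Then $v_t(S_t)=c+v_{t,i}$ for a constant $c\ge1$. By the choice of $\tilde m_i$,
$$\mathbb E\Big[\frac{a_{t,i}v_{t,i}}{c+v_{t,i}}\Big]$$
vanishes at $c=1$. It is nonpositive for $c>1$, because the ratio of $u^+/(c+u^+)$ to $u^-/(c+u^-)$ increases with $c$. The claim follows from (8).

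**The benchmark earns more.** An item that is not exhausted has $m_i\in[1/4,3/4]$, so
$$\mathbb E[a_{t,i}\mid\text{past}]=b(\tilde m_i-m_i)\gtrsim b_0s.$$

It remains to show that items are exhausted slowly. In one round, the log-odds of $m_i$ change by
$$\lesssim s\tau\,\mathbf 1\{i\in S_t\}+b_0\,\mathbf 1\{i_t=i\}.$$
Since $\mathbb E[\tau^2\mid S_t]\lesssim|S_t|^{-2}$, the squared changes of the $m_i$ have expected sum $\lesssim b_0^2$. Consider the potential
$$\sum_i(m_i-\tfrac12)^2+\tfrac1{16}\,(\text{number of moves so far}).$$
Posterior updates are martingale steps, so they raise its expectation by $\lesssim b_0^2$ per round. Moves do not raise it. The expected number of items exhausted after $t$ rounds is therefore $\lesssim tb_0^2/d$.

For a small $c'\gtrsim1$, at least half of the $N-1$ items are thus unexhausted in expectation in each of the first $\lceil c'dN/b_0^2\rceil\le T$ rounds. Later rounds have nonnegative expected regret. The regret in the idealized game is therefore
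$$\gtrsim\frac{dN}{b_0^2}\cdot b_0s=N\min\{d,\ s\sqrt{nd}\}\gtrsim\frac N{\log^2T}\min\big\{D_\beta,\ \beta\sqrt{nD_\beta},\ \beta n\big\}.$$

**Removing the idealization.** Let customers use the sequences of Lemma 6(2). The environment continues to generate rewards, the variables $\tau$ and the moves from the idealized values. This environment satisfies Assumption 1, because $\mathcal V$ is closed under repetition and deletion.

The choice probabilities in the two games differ by $\lesssim T^{-3}$ in total variation per round. Under a coupling, the expected regrets differ by $\lesssim1/T$. This loss is absorbed by the bound $\mathcal R^*(T)\gtrsim\sqrt{NT}$. Taking the supremum over $\beta$ completes the proof. ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $n=T/N$. Scales below $1/T$ contribute at most $1$ to $\mathfrak C(n)$, and replacing $D_\beta$ by $\min\{D_\beta,T\}$ does not change it.

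For $\beta\le1/4$, sequences with values $3/4\pm\beta$ show that $D_\beta\ge L$ for the switching class and $D_\beta\ge V/(2\beta)$ for the variation class.

Conversely, each sequence in either class is within $3\beta/4$ of a step sequence on a grid of mesh $\beta/2$ with at most $J$ jumps, where $J=L$ or $J=2V/\beta$, respectively. Distinct paths of a shattered tree need distinct step sequences, since their values differ by at least $2\beta$ where the paths separate. Counting step sequences gives
$$\min\{D_\beta,T\}\lesssim(1+J)\log T\qquad\text{for }\beta\ge1/T.$$

Up to logarithms and an additive constant, $\mathfrak C(n)$ is therefore $L$ for the switching class and $V^{2/3}n^{1/3}$ for the variation class. The latter is attained at $\beta$ of order $(V/n)^{1/3}$.

If $D_\beta$ is of order $\beta^{-\gamma}$, then $\mathfrak C(n)$ is of order $n^{\gamma/(\gamma+2)}\le\sqrt n$ for $\gamma\le2$, and of order $n^{1-1/\gamma}$ for $\gamma>2$. Theorems 1 and 2 now give the table. ∎

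*Proof of Corollary 2.* We give the learner backlogs as rewards, as is done for MNL servers with fixed preferences in [16]. Start from $r_1=0$, and let $r_{t+1,i}$ be the projection onto $[0,1]$ of
$$r_{t,i}+\sqrt{N/(2T)}\,\big(x_i-\mathbf 1\{i_t=i\}\big).$$
These rewards depend only on past purchases, so they define a permitted environment.

The update is projected gradient ascent on $[0,1]^N$ with gradients of squared norm at most $2$. Its standard regret bound gives
$$\sum_{i\ge1}(Tx_i-T_i)^+=\max_{r\in[0,1]^N}\sum_{i\ge1}r_i(Tx_i-T_i)\le\sum_t(r_t\cdot x-r_{t,i_t})+\sqrt{2NT}.$$
Take expectations under a policy whose worst-case regret is within $(2-\sqrt2)\sqrt{NT}$ of $\mathcal R^*(T)$. ∎
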